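# Limits to Market Efficiency in Dilute Batch Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether agents who observe only part of a market can make it unpredictable. For the dilute batch minority game with two binary strategies per agent and fixed link probability $0<c<1$, we prove that they cannot do so by acting on their score differences. In the thermodynamic limit the mean predictability is at least an explicit $H_*(\alpha,c)>0$. This holds for every such learning rule, at arbitrarily late times, for every symmetry of the dilution, and even if the agents pool their score differences. For $\alpha c<\alpha_c=0.3374\ldots$ the bound is attained, and at late times the ordinary batch rule meets it up to a factor depending only on $\alpha c$. With high probability no stationary state is unpredictable either. For Gaussian strategies and scores with a small random bias, we obtain the minimal predictability on an arbitrary network of $N$ agents from a matrix equation, provided the number $P$ of signals is large and $P/N$ stays below $\alpha_c$. In this setting, on vertex-transitive networks of diverging degree, the minimum vanishes with the bias exactly when the asymptotic rank of the network is at most $N/P$.

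## 1. Introduction

The minority game (MG) [1] describes $N$ traders who respond to one of $P$ public signals by buying or selling, and who gain when they side with the minority. Each holds two fixed strategies and plays the one with the better record. The best known property of the game is a phase transition [2]. When $P/N$ is below $\alpha_c=0.3374\ldots$, the agents remove all dependence of the mean total bid on the signal. The predictability $H$ then vanishes and the market is informationally efficient. The transition was located with replicas [3] and with generating functionals [4].

All agents in that game see the same total bid. Games in which they see only their neighbours were considered in [5, 6], and recently on hypergraphs within a replica approximation [7]. Galla [8] analysed the dilute batch MG, in which each agent observes a random fraction $c$ of the others and the control parameter is $\alpha=P/(cN)$. He computed $H$ under the assumption of ergodicity. His simulations showed no unpredictable phase for any $c<1$, including at small $\alpha$, where long-term memory can invalidate the ergodic theory. He proposed finite connectivity and communication between agents as directions for further work.

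This leaves open why efficiency is lost. The cause could be glassy dynamics, a poor learning rule, a lack of communication, or the network itself. We show that it is the network: the score differences do not carry the information needed to cancel the total bid. The missing information can be computed exactly, with no assumption of ergodicity or convergence.

For the model of [8] with fixed $0<c<1$ we prove three results.

- Every rule based on score differences has mean predictability at least $H_*-o(1)$ at all times. The constant $H_*$ is explicit, and it is optimal for $\alpha c<\alpha_c$ (Theorem 1).
- For $\alpha c<\alpha_c$ the batch rule is optimal at late times up to a constant factor. For $\alpha<\alpha_c$ its predictability is therefore of exact order $1-c$ as $c\uparrow1$ (Theorem 2).
- With high probability every stationary state is predictable, however it was reached (Theorem 3).

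We then treat arbitrary networks, for Gaussian strategies and slightly biased scores (Theorem 4). The error term depends on neither $N$ nor the network. The result therefore covers lattices, extreme dilution and large finite connectivity.

That full efficiency can be impossible for informational reasons is an old theme [9], although the mechanism there is the cost of information. In [10] agents with private signals and a common price do reach an efficient phase. Here the signal is public and the price is private. We know of no earlier bound for dilute MGs that holds across learning rules. The technical ideas that we borrow are credited where they are used.

## 2. Model definitions

Agent $i$ holds two strategies $R_{i1},R_{i2}\in\mathbb R^P$, with all entries independent. The entries are uniform on $\{-1,1\}$ (*binary strategies*), unless we state that they are standard normal (*Gaussian strategies*). Put
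$$\omega_i=\tfrac12(R_{i1}+R_{i2}),\qquad \xi_i=\tfrac12(R_{i1}-R_{i2}),\qquad \Omega=\sum_j\omega_j ,$$
and let $\xi$ be the $N\times P$ matrix with rows $\xi_i$.

A network is a matrix $C=(c_{ij})$ of zeros and ones with $c_{ii}=1$. Agent $i$ observes $j$ if $c_{ij}=1$. When the agents play $s\in[-1,1]^N$, the score difference of agent $i$ receives, over one batch, the increment
$$y_i(s)=-h_i-\sum_jc_{ij}(\xi_i\cdot\xi_j)s_j,\qquad h_i=\sum_jc_{ij}\,\xi_i\cdot\omega_j .\tag{1}$$

In the *dilute game* of [8] the pairs $(c_{ij},c_{ji})$, $i<j$, are independent of each other and of the strategies. Each link is present with probability $c$, and the two links of a pair have correlation $\Gamma\in[0,1]$. We fix $c\in(0,1)$, let $P/(cN)\to\alpha\in(0,\infty)$, and write
$$a=\alpha c,\qquad b=\alpha(1-c).$$
The *batch rule* is
$$q_i(t+1)=q_i(t)+\frac{2}{cN}\,y_i(s(t)),\qquad s_i(t)=\operatorname{sgn}q_i(t),\tag{2}$$
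with ties broken by a fixed convention or by a coin.

The total bid and the predictability are
$$A(\phi)=\frac{\Omega+\xi^T\phi}{\sqrt N}\in\mathbb R^P,\qquad H(\phi)=\frac{|A(\phi)|^2}{P}.$$
They are evaluated at the time average $\phi(t)=t^{-1}\sum_{t'<t}s(t')$. The volatility $\sigma^2=t^{-1}\sum_{t'<t}H(s(t'))$ is at least $H(\phi(t))$, by convexity.

A *score-based rule* is any procedure that chooses $s(t)$ from $C$, $\xi$, the past increments of all agents, and independent random numbers. This includes (2) and its versions with decision noise, discounting or, for binary strategies, impact correction. It also allows unlimited computation and unlimited exchange of these data between agents. It does not allow direct access to the $\omega_j$, to the sum of an agent's two scores, or to the local bids signal by signal.

Let $\mathcal I$ be the $\sigma$-field generated by $C,\xi,h$ and the random numbers. By (1) and induction, every $s(t)$ is $\mathcal I$-measurable. Conversely, one round reveals $h$. The least mean predictability that a score-based rule can achieve is therefore
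$$H_{\min}=\inf\{\mathbb E H(\phi):\ \phi\in[-1,1]^N\text{ is }\mathcal I\text{-measurable}\}.$$
This quantity bounds $\mathbb EH(\phi(t))$ from below at every $t$, however large compared with $N$.

Below, $K$ and $\kappa$ are positive constants that do not depend on $N$ and may change from line to line. We write "w.h.p." for "with probability tending to one", and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

## 3. Dynamics

### 3.1. Reduction to an estimation problem

The agents may fail to know $\Omega$, or they may be too few to cancel it. We measure these two obstacles by
$$V=\frac1{NP}\,\mathbb E\big|\Omega-\mathbb E[\Omega|\mathcal I]\big|^2,\qquad H_0=\mathbb E\min_{\phi\in[-1,1]^N}H(\phi).$$

**Lemma 1.** *On every network, $\max(V,H_0)\le H_{\min}\le V+H_0$.*

*Proof.* Clearly $H_{\min}\ge H_0$. For $\mathcal I$-measurable $\phi$,
$$\mathbb EH(\phi)=V+P^{-1}\mathbb E\big|\mathbb E[A(\phi)|\mathcal I]\big|^2\ge V .$$
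Let $\phi^*$ be a measurable minimiser of $H$ and take $\phi=\mathbb E[\phi^*|\mathcal I]$. Then $\mathbb E[A(\phi)|\mathcal I]=\mathbb E[A(\phi^*)|\mathcal I]$, and Jensen's inequality bounds the second term by $H_0$. ∎

The quantity $H_0$ does not involve the network, and it has the transition of the standard MG [3]. The critical point can be written as
$$\alpha_c=\max_{|f|\le1}\frac{(\mathbb E\,zf(z))^2}{1+\mathbb Ef(z)^2}=0.3374\ldots,$$
with $z$ standard normal. The form of the transition that we need follows from known results on random matrices.

**Lemma 2.** *Let the strategies be binary or Gaussian.*

*(i) If $P\le a'N$ with fixed $a'<\alpha_c$, then w.h.p. $A([-1,1]^N)$ contains the ball of radius $\kappa(a')\sqrt N$ about the origin, and $H_0\to0$.*

*(ii) If $P/N\to a'\in(\alpha_c,\infty)$, then $\liminf H_0>0$.*

*Proof.* We use two results.

The first is due to Oymak and Tropp [11]. Let $\Pi$ be a $P\times n$ matrix, $P=O(n)$, with independent symmetric entries of variance one and uniformly bounded fifth moments. Let $T$ be a closed convex subset of the unit ball, and let $g'$ be a standard normal vector. Then, in probability,
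$$\min_{x\in T}|\Pi x|=\Big(\mathbb E\min_{x\in T}\big(\sqrt P|x|+g'\cdot x\big)\Big)_++o(\sqrt n).$$

The second [12] is that, for $P\le N/2$, w.h.p. $\sum_i|\xi_i\cdot v|\ge\kappa N|v|$ for all $v\in\mathbb R^P$.

Deleting signals preserves the inclusion in (i), so assume $P/N\to a'>0$ in both parts. Given $\xi$, the coordinates of $\Omega$ are independent. By the central limit theorem there is a standard normal vector $g$, independent of $\xi$, with $|\Omega-\sqrt{N/2}\,g|=o(N)$ in probability. Thus $A(\phi)=\Pi x+o(\sqrt N)$, where $\Pi=(\sqrt2\,\xi^T,g)$ and $x=(\phi,\sqrt N)/\sqrt{2N}$.

Apply the first result to the set $\|\phi\|_\infty\le1-\epsilon$. The minimiser on its right-hand side is a truncated multiple of $-g'$, so the law of large numbers gives
$$\sqrt{2/N}\min_{\|\phi\|_\infty\le1-\epsilon}|A(\phi)|\ \to\ \Big(\min_{|f|\le1-\epsilon}\big[\sqrt{a'(1+\mathbb Ef^2)}-\mathbb E\,zf\big]\Big)_+ .$$
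Taking $\epsilon=0$ proves (ii).

If $a'<\alpha_c$, the limit is zero for some $\epsilon>0$. By the second result and duality, the set $\{N^{-1/2}\xi^T\psi:\|\psi\|_\infty\le\epsilon\}$ contains the ball of radius $\epsilon\kappa\sqrt N$. Adding these two facts gives the inclusion in (i). Finally, $\min H\le H(0)$ is bounded in $L^2$, so $H_0\to0$. ∎

### 3.2. Minimal predictability of the dilute game

**Theorem 1.** *Consider the dilute game with binary strategies and fixed $\alpha>0$, $c\in(0,1)$, $\Gamma\in[0,1]$. Then $V\to H_*$, where*
$$H_*(\alpha,c)=\frac{b}{1+b-a+\sqrt{(1+b-a)^2+4ab}}>0.\tag{3}$$
*Consequently $\liminf H_{\min}\ge H_*$ for all $\alpha$, and $H_{\min}\to H_*$ if $\alpha c<\alpha_c$.*

The last sentence follows from Lemmas 1 and 2. We first prove $\limsup V\le H_*$. Since $\xi_i\cdot\omega_i=0$,
$$h=c\,\xi\Omega+r,\qquad r_i=\sum_{j\ne i}(c_{ij}-c)\,\xi_i\cdot\omega_j .\tag{4}$$
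Condition on $\xi$. The $\omega_j^\mu$ with $\xi_j^\mu=0$ are then independent signs, and the others vanish. Let $n_\mu=\#\{j:\xi_j^\mu=0\}$.

The vectors $\Omega$ and $r$ are uncorrelated. Their covariances are diagonal, with entries $n_\mu$ and $c(1-c)\sum_\mu(\xi_i^\mu)^2n_\mu$ respectively. The only possible off-diagonal term contains $(\xi_i\cdot\omega_l)(\xi_l\cdot\omega_i)$, which has mean zero. This is why $\Gamma$ drops out.

W.h.p. all these entries are $(1+o(1))N/2$ and $(1+o(1))c(1-c)NP/4$ respectively. The best linear estimator of $\Omega$ then has mean square error $(1+o(1))\frac N2\operatorname{tr}M$, where
$$M=\Big(1+\frac{2c}{(1-c)P}\,\xi^T\xi\Big)^{-1}.$$
On the remaining event its error is at most $NP$. By the Marchenko–Pastur theorem, $P^{-1}\operatorname{tr}M$ converges in probability to the positive root $\delta$ of
$$\frac1\delta=1+\frac1{b+a\delta}.\tag{5}$$
This root is $2H_*$, which proves the upper bound.

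The lower bound is harder. The vector $h$ is integer-valued and free of noise. It contains of order $N\log N$ bits, as does $\Omega$, and a rule that runs for long enough can depend on every one of them. We must show that the fine digits of $h$ are of no use.

### 3.3. A local limit estimate

Put $\ell=\lceil\log N\rceil$, let $\ell^{10}\le n\le2\ell^{10}$, and set $\tau^2=c(1-c)nP/4$. Let $x\in\{0,1\}^n$ have independent entries of mean $c$, and let $\zeta$ be an independent copy of $\xi_1$.

**Lemma 3.** *Let $\Delta$ be an $n\times P$ matrix with independent entries, equal to $\pm1$ with probability $1/8$ each and to $0$ otherwise. There is an exceptional set of matrices, of probability at most $e^{-\kappa N\ell^2}$, such that uniformly over all other $\Delta$ whose column sums vanish,*
$$\mathbb P_{x,\zeta}(x^T\Delta\zeta=0)\le\frac{1+o(1)}{\tau\sqrt\pi}.$$

*Proof.* Let $\Delta'$ consist of the first $\ell^4$ rows of $\Delta$. By the standard tail bounds for bounded independent entries, outside probability $e^{-\kappa N\ell^2}$ we have
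$$\|\Delta\|^2\le P\ell^2,\qquad \|\Delta\|_F^2\ge(1-1/\ell)\,nP/4,\qquad \|\Delta'\|_F^2\ge\ell^4P/8 .$$
We use the following form of the Hanson–Wright inequality [13]. If $w$ has independent centred entries, bounded by one and of common variance $v$, and $T$ is a fixed matrix, then
$$\mathbb P\big(\big||Tw|-\sqrt v\|T\|_F\big|>u\big)\le2e^{-\kappa(v) u^2/\|T\|^2}.\tag{6}$$

The probability in the lemma equals $(2\pi)^{-1}\int_{-\pi}^{\pi}f(t)\,dt$, where $f$ is the characteristic function of $x^T\Delta\zeta$. With $\hat c(u)=1-c+ce^{iu}$, it has the two expressions
$$f(t)=\mathbb E_x\prod_\mu\cos^2\!\big(t(\Delta^Tx)_\mu/2\big)=\mathbb E_\zeta\prod_j\hat c\big(t(\Delta\zeta)_j\big).\tag{7}$$
We treat three ranges of $t$, using $\cos^2(u/2)\le e^{-u^2/4}$ for $|u|\le\pi$. Contributions of order $N^{-2}$ are negligible.

*The range $|t|\le1/n$.* The column sums vanish, so $\Delta^Tx=\Delta^T(x-\mathbb Ex)$. By (6) with $u=\ell^2\sqrt P$, we have $|\Delta^Tx|\ge(1-o(1))\tau$ outside probability $2e^{-\kappa\ell^2}$. Hence
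$$f(t)\le e^{-(1-o(1))\tau^2t^2/4}+2e^{-\kappa\ell^2}.$$
This range contributes at most $(1+o(1))/(\tau\sqrt\pi)$.

*The range $1/n\le|t|\le\ell^{-4}$.* Let $w$ be the difference of two independent copies of $(x_j)_{j\le\ell^4}$. By Cauchy–Schwarz in the second expression of (7),
$$f(t)^2\le\mathbb E_\zeta\prod_{j\le\ell^4}\big|\hat c(t(\Delta\zeta)_j)\big|^2=\mathbb E_w\prod_\mu\cos^2\!\big(t(\Delta'^Tw)_\mu/2\big).$$
Here $|t(\Delta'^Tw)_\mu|\le1$. By (6), $|\Delta'^Tw|^2\ge\kappa\ell^4P$ outside probability $2e^{-\kappa\ell^2}$. Thus $f(t)^2\le e^{-\kappa P/n^2}+2e^{-\kappa\ell^2}$, which is negligible.

*The range $\ell^{-4}\le|t|\le\pi$.* Choose $\lfloor P/\ell^2\rfloor$ disjoint groups of $\ell^2$ columns. In the first expression of (7), discard all factors outside one group $g$, and then pass to the second expression. Since $\mathbb P(|\zeta_g|^2<\ell^2/4)\le e^{-\ell^2/8}$, this gives
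$$f(t)\le e^{-\ell^2/8}+\mathbb E_\zeta\Big[\mathbf 1\{|\zeta_g|^2\ge\ell^2/4\}\prod_j\big|\hat c(t(\Delta_g\zeta_g)_j)\big|\Big].$$
Let $\Psi_g$ be the integral of the last term over the present range. We average it over $\Delta_g$. When $|\zeta_g|^2\ge\ell^2/4$,
$$\mathbb E_\Delta\cos\big(t(\Delta_g\zeta_g)_j\big)=\big(\tfrac34+\tfrac14\cos t\big)^{|\zeta_g|^2}\le1-\kappa\ell^{-6}.$$
Moreover $|\hat c(u)|^2=1-2c(1-c)(1-\cos u)$, and the $n$ rows are independent. It follows that $\mathbb E\Psi_g\le2\pi e^{-\kappa\ell^4}$, and so $\mathbb P(\Psi_g>N^{-2})\le e^{-\kappa\ell^4}$.

The $\Psi_g$ are independent. Therefore all of them exceed $N^{-2}$ with probability at most $e^{-\kappa N\ell^2}$, and we add this event to the exceptional set. Otherwise a single group makes this range negligible. ∎

### 3.4. Proof of the lower bound

*Step 1: revealing partial sums.* Partition the agents into blocks $B$ with sizes between $\ell^{10}$ and $2\ell^{10}$. Let $\Omega_B$ and $h^B$ be the parts of the sums $\Omega$ and $h$ that come from $j\in B$. Revealing every $h^B$ can only reduce the estimation error. Given $(C,\xi)$ the blocks are independent, so
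$$NP\,V\ge\sum_B\mathbb E\big|\Omega_B-\mathbb E[\Omega_B|C,\xi,h^B]\big|^2 .$$
It suffices to show that a block of size $n$ contributes at least $(\delta-o(1))nP/2$, uniformly in $n$.

Fix $B$. For $i\notin B$ put $x_i=(c_{ij})_{j\in B}$. For every $\Gamma$, the pairs $(x_i,\xi_i)$ are independent copies of $(x,\zeta)$, and they are independent of the strategies in $B$.

Let $U_i$ and $U'_\mu$ be independent and uniform on $[-1,1]$. Define $X\in\mathbb R^P$ and $(Z_i)_{i\notin B}$ by
$$X=\frac{\Omega_B+U'}{\sqrt{n/2}},\qquad h_i^B+U_i=c\sqrt{n/2}\;\xi_i\cdot X+\tau Z_i .\tag{8}$$
The parities of $\Omega_B^\mu$ and $h_i^B$ are determined by $(C,\xi)$. These integers can therefore be recovered from their smoothed versions.

*Step 2: relative entropy.* Let $\mathbb P$ be the law of $(C,\xi,X,Z)$. Let $\mathbb Q$ give $(C,\xi)$ the same law but make $(X,Z)$ an independent standard normal vector. We claim that the relative entropy satisfies
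$$\mathcal D(\mathbb P\|\mathbb Q)=o(N).\tag{9}$$

Let $\gamma$ be the standard normal density. Let $p$ be the density of one coordinate of $(X,Z)$, conditional on $(C,\xi)$ and the preceding coordinates. Each coordinate has second moment $1+o(1)$. By the chain rule it is enough to prove $\mathbb E\int p\log p\le\int\gamma\log\gamma+o(1)$, uniformly over the coordinates.

For $\epsilon>0$, the inequality $\log u\le u-1$ gives
$$\int p\log p\le\int p\log(\gamma+\epsilon)+\int\frac{p\,(p-\gamma)}{\gamma+\epsilon}\le\int\gamma\log(\gamma+\epsilon)+\frac{\|\gamma\|_2+\|p\|_2}{\epsilon}\,\|p-\gamma\|_2 .$$
So it suffices to prove $\mathbb E\|p-\gamma\|_2^2\to0$ uniformly. For the conditionally independent coordinates $X_\mu$, this is the local de Moivre–Laplace theorem.

Now consider $Z_i$. We have
$$\tau Z_i=\sum_{j\in B}(c_{ij}-c)\,\xi_i\cdot\omega_j+U_i-c\,\xi_i\cdot U'.$$
The last two terms are $o(\tau)$ in $L^2$. Given $\xi_i$, the sum has independent and identically distributed terms, and Lyapunov's theorem shows that $Z_i$ is asymptotically standard normal. Hence $\mathbb E\int p\gamma=\mathbb E\gamma(Z_i)\to\|\gamma\|_2^2=1/(2\sqrt\pi)$. It remains to show that $\mathbb E\|p\|_2^2\le(1+o(1))/(2\sqrt\pi)$.

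For this we count collisions, as in the leftover hash lemma [14]. Write $\omega$ for the $n\times P$ matrix $(\omega_j)_{j\in B}$. Let $\omega'$ be a second sample from its conditional law given $(C,\xi)$ and
$$Y=\big(\Omega_B,\ (h_l^B)_{l\notin B,\ l<i}\big).$$
The matrix $\Delta=(\omega-\omega')/2$ has vanishing column sums and is independent of $(x_i,\xi_i)$. The possible values of $h_i^B$ are spaced by two, so
$$\mathbb E\|p\|_2^2=\frac\tau2\,\mathbb P(x_i^T\Delta\xi_i=0).\tag{10}$$

We check that $\Delta$ is rarely exceptional. Fix $(C,\xi)$, and let $\pi_0$ be the probability that $\Delta$ is exceptional when $\omega,\omega'$ are drawn independently, without conditioning on $Y$. After averaging over $\xi$, that $\Delta$ has the law of Lemma 3, so $\mathbb E\pi_0\le e^{-\kappa N\ell^2}$. The variable $Y$ has $e^{O(N\ell)}$ values. With the conditioning on $Y$, the probability of the exceptional set is thus at most
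$$\sum_y\min\Big(\mathbb P(Y=y),\frac{\pi_0}{\mathbb P(Y=y)}\Big)\le e^{O(N\ell)}\sqrt{\pi_0}.$$
Its mean is at most $e^{-\kappa N\ell^2}$. Lemma 3 and (10) now give the required bound on $\mathbb E\|p\|_2^2$, and (9) follows.

*Step 3: comparison.* Under $\mathbb Q$, equation (8) is a Gaussian linear model for $X$. Its posterior covariance is $M$ with the rows of $\xi$ in $B$ omitted, which lies between $M$ and the identity. Let $\hat X$ be any function of $C$, $\xi$ and the observations in (8). By Anderson's inequality and the lower tail bound for weighted chi-squared sums,
$$\mathbb Q\big(|X-\hat X|^2\le\operatorname{tr}M-\epsilon P\big)\le e^{-\epsilon^2P/4}.$$

The estimator $\mathbb E[\Omega_B|C,\xi,h^B]/\sqrt{n/2}$ also depends on $(h_i^B)_{i\in B}$. That vector has at most $(2nP+1)^n=e^{o(N)}$ values. Let $\mathcal E$ be the union, over these values, of the corresponding events above. Then $\mathbb Q(\mathcal E)\le e^{-\epsilon^2P/5}$ for large $N$, and (9) gives
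$$\mathbb P(\mathcal E)\le\frac{\mathcal D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\to0 .$$
Finally, $|X-\Omega_B/\sqrt{n/2}|^2\le2P/n$ and $P^{-1}\operatorname{tr}M\to\delta$. As $\epsilon$ is arbitrary, the block contributes at least $(\delta-o(1))nP/2$. This proves Theorem 1. ∎

### 3.5. The batch rule

The optimal rule of Lemma 1 pools all the information. The batch rule pools none, yet it loses only a constant factor.

**Theorem 2.** *Consider the dilute game with binary strategies, and let $\alpha c$ lie in a compact subset of $(0,\alpha_c)$. There is a constant $K$, depending only on this subset, with the following property. For fixed $c\in(0,1)$ and $\Gamma$, deterministic initial scores $|q_i(0)|\le q_0$, and any times $t=t_N\ge1$, the rule (2) satisfies*
$$H_*-o(1)\le\mathbb EH(\phi(t))\le K\Big(H_*+\frac{(1+q_0)^2}{t^2}\Big)+o(1).$$

*Proof.* The lower bound is Theorem 1. For the upper bound we view (2) as a herding, or Frank–Wolfe, iteration [15] with an inexact gradient. All constants are independent of $c$.

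Put $J=2\xi\xi^T/N$ and $L_{ij}=(c_{ij}/c-1)J_{ij}$. By (4),
$$-\frac2{cN}\,y(\phi)=\frac2{\sqrt N}\,\xi A(\phi)+L\phi+\frac{2r}{cN}.$$
Let $\epsilon=N^{-1}\max_\phi\|L\phi+2r/(cN)\|_1$.

W.h.p. we have $\|J\|\le K$, $\max_\phi|A(\phi)|\le K\sqrt N$ and $\max_{i\ne j}|J_{ij}|=o(1)$, and the inclusion of Lemma 2 holds. Fix such strategies. For sign vectors $s,s'$, the off-diagonal part of $s^TLs'$ is a sum over pairs of independent centred terms of size $o(1)$. Its variance is at most $2\frac{1-c}{c}\|J\|_F^2\le KbN$. The diagonal part is at most $3bN$.

Bernstein's inequality and a union bound over the $4^N$ choices give $\max s^TLs'\le K(\sqrt b+b)N$ w.h.p. Also $\mathbb E(2r_i/(cN))^2\to b$. The mean of $\epsilon^2$ on these events is therefore at most $K(b+b^2)$.

Put $W_t=tA(\phi(t))$, so that $W_0=0$ and $W_{t+1}=W_t+A(s(t))$. We have $q(t)=q(0)+\frac{2t}{cN}y(\phi(t))$, and $q(t)\cdot(s(t)-\psi)\ge0$ for every $\psi\in[-1,1]^N$. Hence
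$$W_t\cdot A(s(t))\le W_t\cdot A(\psi)+N(q_0+t\epsilon).$$
By Lemma 2 we can choose $\psi$ with $W_t\cdot A(\psi)=-\kappa\sqrt N|W_t|$. Then $w_t=|W_t|/\sqrt N$ satisfies
$$w_{t+1}^2\le w_t^2-2\kappa w_t+2(q_0+t\epsilon)+K,\qquad w_{t+1}\le w_t+K .$$
So $w_t$ can increase only while it is below $K(1+q_0+t\epsilon)$, and by induction $w_t\le K(1+q_0+t\epsilon)$ for all $t$.

On the events above, $H(\phi(t))=(N/P)w_t^2/t^2$ and also $H\le K$. Equation (5) gives $2H_*\ge b/(1+b)$, so $\min(1,b+b^2)\le KH_*$. The complementary event contributes $o(1)$, because $\max_\phi H$ is bounded in $L^2$. ∎

## 4. Statics

Call $\phi\in[-1,1]^N$ *stationary* if $y_i(\phi)=0$ for every fickle agent, that is, whenever $|\phi_i|<1$. If the time averages of (2) converge, their limit is stationary, because an agent with non-zero drift eventually freezes. Theorem 1 does not exclude unpredictable stationary states that could be found with more information. We now show that there are none.

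**Theorem 3.** *In the dilute game with binary strategies and fixed $\alpha>0$, $c\in(0,1)$, $\Gamma\in[0,1]$, there is $\epsilon(\alpha,c)>0$ such that w.h.p. every stationary state has $H>\epsilon^2$.*

*Proof.* Take $1/\epsilon$ to be an integer. The constants below do not depend on $\epsilon$. Let $\mathcal A$ be the event that $\sum_{ij}(\xi_i\cdot\xi_j)^2\le KN^3$, and that every $i\le N-P/2$ has at least $\kappa N$ indices $j>i$ with
$$|\xi_i\cdot\omega_j|-|\xi_i\cdot\xi_j|\ge\sqrt P .$$
Given $\xi_i$ with $|\xi_i|^2\ge P/4$, these inequalities are independent over $j$. By the central limit theorem their probability is bounded below. Since also $\|\xi\|^2\le KN$ w.h.p., the event $\mathcal A$ holds w.h.p.

Suppose that $\mathcal A$ holds and that $\phi$ is stationary, with fickle set $F$ and $H(\phi)\le\epsilon^2$. As in [16], round its coordinates independently and without bias to neighbouring points of $\epsilon\mathbb Z$. Taking expectations over the rounding shows that some grid point $\phi'$, equal to $\pm1$ outside $F$, has
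$$S:=|A(\phi')|^2+N^{-2}\sum_{i\in F}y_i(\phi')^2\le K\epsilon^2N .$$
For fixed $(F,\phi')$, the probability that this happens together with $\mathcal A$ is at most $e^{KN}\mathbb E[\mathbf 1_{\mathcal A}e^{-S/\epsilon^2}]$.

Condition on strategies in $\mathcal A$ and expose the rows of $C$ in order. The links $c_{ij}$, $j>i$, are independent of the earlier rows and of the rest of row $i$. For $i\le N-P/2$, at least $\kappa N$ of them enter $y_i(\phi')$ with a coefficient of modulus at least $\sqrt P$.

By the Kolmogorov–Rogozin inequality, $y_i(\phi')$ falls in any interval of length $\sqrt P$ with conditional probability at most $K/\sqrt N$. For large $N$ the conditional mean of $e^{-y_i^2/(\epsilon N)^2}$ is therefore at most $K\epsilon$. The rows in $F$ together contribute a factor at most $K^N\epsilon^{|F|-P/2-1}$.

Next average over the strategies. The $P$ coordinates of $A(\phi')$ are independent normalised sums of bounded variables with variances in $[\frac12,1]$. The Berry–Esseen theorem gives $\mathbb Ee^{-|A(\phi')|^2/\epsilon^2}\le(K\epsilon)^P$ for large $N$.

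There are $2^N$ sets $F$, and at most $2^N(3/\epsilon)^{|F|}$ grid points for each. The total probability is at most $K^N\epsilon^{P/2-1}$, which tends to zero if $\epsilon$ is small. ∎

## 5. Arbitrary networks

### 5.1. The minimal predictability

Now let $C$ be any fixed network, directed or not, and let the strategies be Gaussian. Put
$$d_i=\sum_jc_{ij},\qquad u_i=d_i^{-1/2}(c_{ij})_{j\le N},\qquad e=N^{-1/2}(1,\dots,1).$$
We add to every increment of agent $i$ the same unknown bias $\theta_i$. Given the strategies, the biases are independent centred Gaussians of variance $\eta\,d_i|\xi_i|^2/2$. This is $\eta$ times the variance of $h_i$ given $\xi$. The $\sigma$-field $\mathcal I$ now contains $h-\theta$ in place of $h$, and Lemma 1 is unchanged.

**Theorem 4.** *For Gaussian strategies, all $N$ and $P$, every network and every $\eta\in(0,1]$, the equation*
$$G=\Big(1+\frac1P\sum_i\frac{u_iu_i^T}{\beta_i}\Big)^{-1},\qquad\beta_i=\eta+u_i^TGu_i,\tag{11}$$
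*has a unique positive definite solution. With an absolute constant $K$,*
$$\big|V-\tfrac12e^TGe\big|\le K\eta^{-7/2}P^{-1/2}.$$
*In particular, if $P\to\infty$, $\limsup P/N<\alpha_c$ and $\eta\ge P^{-1/8}$, then $H_{\min}=\frac12e^TGe+o(1)$ uniformly over all networks.*

Equations of this type are familiar as deterministic equivalents for random resolvents [17]. Dimension-free estimates for identically distributed samples are given in [18]. We need an estimate that assumes nothing about the $u_i$.

*Proof.* The vector $\sqrt2\,\omega\in\mathbb R^N\otimes\mathbb R^P$ is standard normal and independent of $\xi$. Put $\hat\xi_i=\xi_i/|\xi_i|$ and $v_i=u_i\otimes\hat\xi_i$. The normalised observations are
$$o_i=\frac{h_i-\theta_i}{|\xi_i|\sqrt{d_i/2}}=v_i\cdot\sqrt2\,\omega+\sqrt\eta\,g_i ,$$
with independent standard normal $g_i$. The posterior covariance is $Q=(1+\eta^{-1}\sum_iv_iv_i^T)^{-1}$. For a unit vector $x\in\mathbb R^N$ set $f(x)=P^{-1}\operatorname{tr}[(xx^T\otimes1)Q]$. Then $V=\frac12\mathbb Ef(e)$.

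*Step 1: concentration.* Let $Q_i$ and $f_i$ be defined with $v_i$ omitted, and put $\hat\beta_i=\eta+v_i^TQ_iv_i\in[\eta,2]$. The Sherman–Morrison formula gives
$$Q_i-Q=Q_iv_iv_i^TQ_i/\hat\beta_i,\qquad Qv_i=\eta\,Q_iv_i/\hat\beta_i .$$
Since $\sum_iQv_iv_i^TQ=\eta(Q-Q^2)\preceq\eta/4$, it follows that
$$\sum_i\frac{Q_iv_iv_i^TQ_i}{\hat\beta_i^2}\preceq\frac1{4\eta},\qquad\sum_i(Q_i-Q)\preceq\frac1{2\eta}.\tag{12}$$
The matrix $Q_i-Q$ has rank one and norm at most one, so $0\le f_i-f\le1/P$. The Efron–Stein inequality and (12) give $\operatorname{Var}f(x)\le1/(2\eta P)$.

Given $Q_i$, the variable $\hat\beta_i-\eta$ is a quadratic form of norm at most one in a uniform unit vector. Its mean is $f_i(u_i)$ and its variance is at most $2/P$. With $\bar\beta_i=\eta+\mathbb Ef(u_i)$ we obtain
$$\mathbb E(\hat\beta_i-\bar\beta_i)^2\le K/(\eta P).\tag{13}$$

*Step 2: an approximate equation.* For $\beta\in[\eta,1+\eta]^N$, let $G(\beta)$ denote the first expression in (11), and put $\bar G=G(\bar\beta)$. Write $\Sigma_i=\mathbb Ev_iv_i^T=P^{-1}u_iu_i^T\otimes1$. The resolvent identity and the independence of $v_i$ and $Q_i$ give
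$$\mathbb EQ-\bar G\otimes1=(\bar G\otimes1)\sum_i\frac1{\bar\beta_i}\,\mathbb E\Big[\Sigma_i(Q-Q_i)+(\hat\beta_i-\bar\beta_i)\frac{v_iv_i^TQ_i}{\hat\beta_i}\Big].$$
Test this with $x\otimes k$, where $k$ is an independent, uniformly chosen coordinate vector of $\mathbb R^P$. Put $\nu_i=u_i^T\bar Gx/\bar\beta_i$ and $\pi_i=v_i^TQ_i(x\otimes k)/\hat\beta_i$. Then
$$|\mathbb Ef(x)-x^T\bar Gx|\le\sum_i|\nu_i|\;\mathbb E\Big[\Big(\frac1P+|\hat\beta_i-\bar\beta_i|\,|\hat\xi_i\cdot k|\Big)|\pi_i|\Big].$$
We have $\sum_i\nu_i^2\le(P/\eta)\,x^T(\bar G-\bar G^2)x\le P/(4\eta)$. By (12), $\sum_i\pi_i^2\le1/(4\eta)$. By (13), the factor in round brackets has second moment at most $K/(\eta P^2)$. Cauchy–Schwarz now yields
$$|\mathbb Ef(x)-x^T\bar Gx|\le\epsilon:=K\eta^{-3/2}P^{-1/2}.\tag{14}$$

*Step 3: stability.* The map $\Phi_i(\beta)=\eta+u_i^TG(\beta)u_i$ preserves $[\eta,1+\eta]^N$. Its partial derivatives are non-negative, and
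$$\sum_j\frac{\partial\log\Phi_i}{\partial\log\beta_j}=\frac{u_i^T(G-G^2)u_i}{\Phi_i}\le\frac1{1+\eta}.$$
It is therefore a contraction in the metric $\max_i|\log(\beta_i/\beta_i')|$. This proves existence and uniqueness in (11).

By (14) with $x=u_i$, the distance from $\bar\beta$ to $\Phi(\bar\beta)$ is at most $\epsilon/\eta$. Its distance to the fixed point is thus at most $2\epsilon/\eta^2$. The same differentiation shows that $e^TG(\beta)e$ is $\frac14$-Lipschitz in this metric. Equation (14) with $x=e$ completes the estimate, and Lemmas 1 and 2 give the last assertion. ∎

### 5.2. Efficiency requires common signals

A subspace $\mathcal K\subset\mathbb R^N$ describes a collection of weighted sums of bids, which one may think of as market indices. For independent bids of equal variance, $\operatorname{dist}^2(u_i,\mathcal K)$ is the fraction of the variance of agent $i$'s local bid that these indices leave unexplained.

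**Corollary 1.** *Let $G$ solve (11), let $D=\max_j\sum_ic_{ij}$ and let $0<\epsilon<1$. There is a subspace $\mathcal K$ of dimension at most $2N/P$ such that, with $S=\{i:\operatorname{dist}^2(u_i,\mathcal K)\le\epsilon\}$,*
$$e^TGe\ge\frac{\epsilon P}{\epsilon P+2D}\Big(1-\frac1{NP}\sum_{i\in S}d_i\Big).$$

The prefactor does not involve $\eta$. When $D=O(P)$, efficiency thus requires that agents holding at least about $NP$ links in total see little more than combinations of $2N/P$ common indices.

*Proof.* Equation (11) gives $\operatorname{tr}(1-G)=P^{-1}\sum_iu_i^TGu_i/\beta_i\le N/P$. Let $\mathcal K$ be spanned by the eigenvectors of $G$ with eigenvalue at most $1/2$. Its dimension is at most $2N/P$, and $\beta_i\ge\epsilon/2$ for $i\notin S$.

Since $(u_i\cdot x)^2\le\sum_jc_{ij}x_j^2$, we have $\sum_iu_iu_i^T\preceq D$. Put $\lambda=1+2D/(\epsilon P)$ and $w_i=u_i/\sqrt{\lambda P\beta_i}$. Then
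$$\lambda G\succeq G':=\Big(1+\sum_{i\in S}w_iw_i^T\Big)^{-1}.$$

Choose a random subset $T\subset S$ with probability proportional to the Gram determinant of $(w_i)_{i\in T}$. The Cauchy–Binet formula gives the standard identities (see [19])
$$\mathbb P(i\in T)=w_i^TG'w_i,\qquad e^TG'e=\mathbb E\operatorname{dist}^2\big(e,\operatorname{span}(u_i)_{i\in T}\big).$$
The first quantity is at most $u_i^TGu_i/(P\beta_i)\le1/P$. The span is supported on at most $\sum_{i\in T}d_i$ coordinates, so the second is at least $1-(NP)^{-1}\sum_{i\in S}d_i$. ∎

## 6. Phase diagram and discussion

**Random dilution.** The unpredictable phase of the model of [8] is absent for every fixed $0<c<1$. At fixed $\alpha<\alpha_c$, equation (3) gives
$$H_*\sim\frac{\alpha(1-c)}{2(1-\alpha)}\qquad(c\uparrow1).$$
By Theorem 2 the late-time predictability of the batch game has the same order, whether or not its time averages converge. In the opposite limit $c\downarrow0$ we have $H_*\to\alpha/(2(1+\alpha))$.

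The rest of this section concerns the setting of Theorem 4, with Gaussian strategies and bias $\eta$.

**Vertex-transitive networks.** For such a network of degree $d$, let $\lambda_k$ be the singular values of $C$ and put $x_k=\lambda_k^2/d^2$. Then $\rho_N=(d/N)\sum_kx_k\delta_{x_k}$ is a probability measure on $[0,1]$.

**Corollary 2.** *Consider vertex-transitive networks with $d\to\infty$, $P/d\to\alpha\in(0,\infty)$, $\limsup P/N<\alpha_c$ and $\rho_N\to\rho$ weakly. Put $R=\int\rho(dx)/x\in[1,\infty]$. Then $\lim_{\eta\downarrow0}\lim_{N\to\infty}H_{\min}$ is zero if $\alpha R\le1$. If $\alpha R>1$ it equals $1/(2(1+z))>0$, where $z$ solves*
$$\int\frac{z}{1+zx}\,\rho(dx)=\frac1\alpha .\tag{15}$$

*Proof.* By uniqueness in (11), all $\beta_i$ equal one number $\beta$. Put $z=d/(P\beta)$. Since $C^TCe=d^2e$, we have $e^TGe=1/(1+z)$. Averaging the equations for $\beta_i$ gives
$$\eta z+\int\frac z{1+zx}\,\rho_N(dx)=\frac dP .$$
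The integral in (15) increases strictly with $z$ from $0$ to $R$. The two limits now follow from Theorem 4. ∎

When $\rho$ has no atom at zero, $RN/d$ counts the singular values that are not negligible compared with $d$. We call it the asymptotic rank, and regard it as infinite otherwise. The condition for efficiency is that this rank be at most $N/P$.

This is a counterpart of the geometrical argument in [8]. The increments (1) lie in a space of dimension at most $P\operatorname{rank}C$. Efficiency is possible precisely when the asymptotic version of this number is at most $N$.

Disjoint complete markets have $R=1$. For a ring on which each agent observes its $d$ nearest agents, with $1\ll d\ll N$, equation (15) becomes
$$\int_{\mathbb R}\frac{z\sin^2\pi k}{\pi^2k^2+z\sin^2\pi k}\,dk=\frac1\alpha .$$
Summing over integer translates of $k$ shows that the left side is $2\sqrt z/\pi+O(1)$. The ring therefore has no unpredictable phase, although adjacent agents see almost the same bid. Its minimal predictability is asymptotic to $2\alpha^2/\pi^2$ as $\alpha\downarrow0$.

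**Finite connectivity and extreme dilution.** Suppose that all row and column sums equal $d$, and that two distinct agents observe at most $k$ agents in common. Then $\sum_l(u_i\cdot u_l)^2\le1+k$. Applying $u_i^TGu_i\ge1/(u_i^TG^{-1}u_i)$ at the smallest $\beta_i$ gives
$$1-\frac{1+k}P\le\beta_i\le1+\eta\qquad\text{for all }i.$$
Consequently
$$\Big|H_{\min}-\frac{P}{2(P+d)}\Big|\le\eta+\frac{1+k}P+K\eta^{-7/2}P^{-1/2}+H_0 .\tag{16}$$
This applies with $d$ and $P$ large but fixed as $N\to\infty$, and then $H_0\to0$. The leading term agrees with the limit $c\downarrow0$ of (3).

The value in (16) can nearly be reached without communication. Write $\alpha=P/d$ and $m=\sqrt\alpha/(1+\alpha)$. After one round at $s=0$, let agent $i$ play $-mo_i$, truncated to $[-1,1]$.

Without truncation, the vectors $\xi_i\phi_i$ are independent given $\omega$, and their means sum to $-(1+o(1))m\Omega/\sqrt\alpha$. As $P\to\infty$ and $\eta\to0$ this gives
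$$2\,\mathbb EH\to(1-m/\sqrt\alpha)^2+m^2=\frac\alpha{1+\alpha}.$$

Truncation adds an odd function $\psi(o_i)$ to $\phi_i$. The conditional variance of $\xi_i\psi(o_i)$ has mean at most $\frac P2\mathbb E\psi^2$. Its conditional mean has second moment at most $\frac12\mathbb E\psi^2$, by Bessel's inequality. By Gebelein's inequality, the conditional means for $i$ and $l$ have correlation at most $u_i\cdot u_l$, and these overlaps sum over $l$ to $d$. Truncation therefore changes $(\mathbb EH)^{1/2}$ by at most $[\frac12(1+1/\alpha)\mathbb E\psi^2]^{1/2}$, which is exponentially small in $1/\alpha$ as $\alpha\downarrow0$.

**Volatility.** All our lower bounds on $H_{\min}$ apply to the mean of $\sigma^2$. When $P=o(N)$ the two minima coincide asymptotically. Indeed, any $\phi$ can be replaced by an extreme point of $\{\phi'\in[-1,1]^N:\xi^T\phi'=\xi^T\phi\}$, which has at most $P$ fickle agents. Letting these agents randomise gives a mean volatility of at most $H(\phi)+\max_i|\xi_i|^2/N$.

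## 7. Conclusions

The absence of an unpredictable phase, observed numerically in [8], holds for every learning rule based on score differences and for every stationary state. Sharing the score differences does not restore it. For $\alpha c<\alpha_c$ the exact cost of dilution is (3), and the ordinary batch rule pays this cost up to a constant factor. For Gaussian strategies with slightly biased scores, equation (11) gives the cost on every network when $P$ is large and $P/N$ stays below $\alpha_c$.

Several questions remain. Above $P/N=\alpha_c$ we know that $H_{\min}$ is positive but have only the bounds of Lemma 1. Theorem 4 needs the bias, and it is informative only for large $P$. Our dynamical bounds do not cover on-line games, in which agents see their local bid signal by signal. It would also be interesting to find the exact optimum when each agent may use only its own score.
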